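\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W_2}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fG}{\mathfrak G}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
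\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title[Minimax residuals of MFVI]{Minimax Residuals of Mean-Field Variational Inference under a Large Curvature Defect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how accurately mean-field variational inference (MFVI) can be solved from gradient queries when the potential on $\R^m$ is $L$-smooth, has a known critical point, and satisfies the curvature-defect condition
\[
\ip{\nabla V(x)-\nabla V(y)}{x-y}\ge\alpha\norm{x-y}^2-\beta .
\]
Nguyen and Vu showed that the particle algorithm PAVI approaches the MFVI minimizers up to a Wasserstein residual of order $\sqrt{\beta/\alpha}$. We find the exact minimax residuals for fixed $K=L/\alpha>1$, as $m\to\infty$ and $\beta/\log m\to\infty$. For $K\ge2$ they are $\sqrt{\beta/\alpha}$ in distance and $\beta(\frac12\log(K-1)+\frac1K)$ in excess relative entropy. PAVI with a smoothed output attains both at polynomial cost, and no randomized algorithm with $\exp(o(\min\{m,\beta\}))$ queries improves either constant. For $\beta\ge m$ we also let $K$ grow. If $K=m^a$ and the budget is a sufficiently large polynomial, the optimal excess entropy is $(\min\{a/2,1\}+o(1))\beta\log m$. In this regime the PAVI guarantee is optimal to leading order up to $K=m^2$. Beyond that point it is beaten by a Langevin search over uniform measures on boxes.
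\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Given a target density
\[
p(x)=Z^{-1}e^{-V(x)},\qquad x\in\R^m,
\]
mean-field variational inference (MFVI) seeks a product measure $q$ for which $\KL(q\|p)$ is smallest. For strongly convex $V$ the solution is unique \cite{LMY}, and Du et al.\ \cite{DWZZ} approximate it by a particle algorithm called PAVI. Nguyen and Vu \cite{NV} analyzed PAVI under the weaker conditions
\begin{equation}
\label{eq:class}
\norm{\nabla^2V(x)}_{\mathrm{op}}\le L,\qquad
\ip{\nabla V(x)-\nabla V(y)}{x-y}\ge\alpha\norm{x-y}^2-\beta,
\qquad x,y\in\R^m,
\end{equation}
in which $\beta$ is the uniform curvature defect. Their bound on the Wasserstein distance to a minimizer \cite[Corollary~7.3]{NV} has one term that no choice of particle number, batch size, step size or running time reduces. This residual is $\sqrt{12\beta/\alpha}$. For the continuous dynamics they obtain $\sqrt{\beta/\alpha}$ \cite[Theorem~4.3]{NV}.

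We ask how much of the residual can be removed by any algorithm, and what residual is left in the variational objective. Nonuniqueness of minimizers does not answer these questions, because we accept an approximation of any one minimizer. Normalize $\nabla V(0)=0$, and allow a randomized algorithm $Q$ evaluations of $(V,\nabla V)$. Let $\fR(Q)$ be the best worst-case root-mean-square distance from its output to the set of minimizers. Let $\fG(Q)$ be the best worst-case expected excess of $\KL(\cdot\|p)$ over the mean-field optimum.

Our first result evaluates both quantities. Put $K=L/\alpha$ and
\begin{equation}
\label{eq:constants}
r_K=\begin{cases}2\sqrt{K-1}/K,&1<K\le2,\\ 1,&K\ge2,\end{cases}
\qquad
g_K=\begin{cases}1-1/K,&1<K\le2,\\ \frac12\log(K-1)+1/K,&K\ge2.\end{cases}
\end{equation}
Fix $K>1$ and let $m\to\infty$ with $Q\ge m^{28}$ and $\log Q=o(\min\{m,\beta\})$. Theorem~\ref{thm:exact} gives
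\begin{equation}
\label{eq:intro-exact}
\fR(Q)=(r_K+o(1))\sqrt{\frac\beta\alpha},
\qquad
\fG(Q)=(g_K+o(1))\,\beta .
\end{equation}
Both values are attained by PAVI, stopped at a random time and with its last Gaussian increment integrated out. So the factor $\sqrt{12}$ can be lowered to $r_K$, and no change of algorithm within this budget lowers it further. The transition is abrupt when $\beta\ge m$, which is the scaling of the benchmark in \cite[Section~8]{NV}. There $O_{K,\eps}(m)$ queries achieve the excess $(g_K+\eps)\beta$, while for large $m$ the excess $(g_K-\eps)\beta$ requires exponentially many.

The constant $g_K$ grows like $\frac12\log K$. Our second result shows that the minimax residual follows this growth only up to a threshold set by the dimension. Suppose that $\beta\ge m\ge2$ and $(mK)^C\le Q\le e^m$, where $C$ is universal, and put $m_Q=m/\log Q$. Theorem~\ref{thm:law} gives
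\begin{equation}
\label{eq:intro-law}
\log\min\Bigl\{\sqrt K,\frac{m_Q}{\log(em_Q)}\Bigr\}-C
\le\frac{\fG(Q)}\beta\le
\log\min\bigl\{\sqrt K,m_Q\bigr\}+C .
\end{equation}
For polynomial budgets the residual therefore saturates at $(1+o(1))\beta\log m$ once $K$ passes $m^2$.

The constants \eqref{eq:constants} come from one scalar function. It has a critical point at the origin and then descends as fast as \eqref{eq:class} permits. Its slope at distance $t$ is about $-\beta/t$ for $\sqrt{\beta/L}\ll t\ll\sqrt{\beta/\alpha}$, which accounts for the logarithm. For the lower bound in \eqref{eq:intro-exact} we insert this function into a Gaussian potential along a random direction. That construction loses its strength as $K$ grows. To reach $K=m^2$ we use a second one, whose Gaussian background has curvature of order $\sqrt{\alpha L}$ and whose perturbation is hidden in a cone. The saturation has a different source. Under \eqref{eq:class}, a point with excess value $\Delta$ is separated from the minimizer by a barrier of height at most $\beta e^{-\Delta/\beta}$. A Langevin diffusion at temperature of order $\beta/m$ crosses such barriers once $\Delta$ exceeds $\beta\log m$. We run this diffusion on the $2m$ parameters of a box, after showing that uniform measures on boxes come within $O(\beta+m)$ of the MFVI optimum, independently of $K$.

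Several lines of work are relevant. The dynamics behind PAVI is the independent projection of Lacker \cite{Lacker}. Other guarantees for MFVI assume log-concavity \cite{JCP} or transport-information inequalities \cite{CCP}, and Jain, Koehler and Mossel \cite{JKM} study the complexity of the mean-field approximation for Ising models. The closest oracle lower bound we know is that of Park, Jang and Chen \cite{PJC}. They hide a spherical cap to show that Gaussian variational inference needs $K^{1-o(1)}$ queries for strongly log-concave targets. Our Lemma~\ref{lem:hiding} uses the same comparison with a reference run, a standard device in oracle complexity \cite{NY}. Exponential lower bounds are known for optimization with local nonconvexity \cite{MCJFJ} and for non-log-concave sampling \cite{HZ}. These results do not identify the accuracy at which hardness begins under \eqref{eq:class}.

The upper bound in \eqref{eq:intro-law} is related to the optimization of approximately convex functions \cite{BLNR,RL}. For a function on $\R^d$ within uniform distance $\Delta$ of a convex one, the annealing method of \cite{BLNR} guarantees an error of order $d\Delta$. The gradient condition \eqref{eq:class} leads instead to a logarithmic factor. Logarithms of the dimension also occur in the Hyers--Ulam stability problem for convexity \cite{HU,CP}. We borrow three ideas. The entropy estimate for PAVI follows the splitting argument of Durmus, Majewski and Miasojedow \cite{DMM}. Proving that a Langevin process finds a good set without mixing is the approach of Zhang, Liang and Charikar \cite{ZLC}. We implement it through time-averaged Fisher information, as in \cite{BCESZ}.

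Section~\ref{sec:profile} defines the query model and the extremal profile, and Section~\ref{sec:pavi} bounds the residuals of PAVI. Sections~\ref{sec:hidden} and~\ref{sec:ill} construct the two hard families. Section~\ref{sec:boxes} analyzes the search over boxes. Section~\ref{sec:main} proves the minimax theorems, and Section~\ref{sec:discussion} describes what they leave open. The standard inequalities that we quote are stated in Appendix~\ref{app:facts}.

\section{Query model and the extremal profile}
\label{sec:profile}

Throughout, $\alpha,\beta>0$, $L>\alpha$, and
\[
K=\frac L\alpha,\qquad R=\sqrt{\frac\beta\alpha},\qquad D=\sqrt{\frac{\beta+m}\alpha}.
\]
The letter $C$ denotes a universal constant that may change from line to line. We write $s_\pm=\max\{\pm s,0\}$. Let $\cV$ be the set of $V\in C^2(\R^m)$ that satisfy \eqref{eq:class} and $\nabla V(0)=0$. The substitution
\begin{equation}
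\label{eq:scaling}
V(x)=\beta W(x/R)
\end{equation}
turns the parameters $(\alpha,\beta,L)$ of $V$ into the parameters $(1,1,K)$ of $W$.

Let $\cP_2(\R^m)$ be the probability measures with finite second moment, with the quadratic Wasserstein distance $\cW$. For $q\in\cP_2(\R^m)$ put $\cH(q)=\int q\log q$, with value $+\infty$ if $q$ has no density, and
\[
\cF_V(q)=\int V\dd q+\cH(q)=\KL(q\|p)-\log Z .
\]
Let $\cM_V$ be the set of minimizers of $\cF_V$ among product measures, and let $\gap_V(q)$ be the excess of $\cF_V(q)$ over that minimum.

We use the following facts from \cite[Theorem~3.3, Lemma~3.4, Proposition~3.6]{NV}. The set $\cM_V$ is nonempty. If $Y\sim q^\star\in\cM_V$, then the $i$-th marginal has finite entropy and a density $e^{-f_i}$, where $f_i$ grows at least quadratically, $|f_i''|\le L$, and $f_i'(Y_i)=\E[\partial_iV(Y)\mid Y_i]$. Integration by parts gives $\E\ip{\nabla V(Y)}Y=m$. Hence \eqref{eq:class} with $y=0$ yields
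\begin{equation}
\label{eq:star-moment}
\E\norm Y^2\le D^2 .
\end{equation}

The two quantities of interest are defined as follows.

\begin{definition}
A $Q$-query algorithm knows $(m,\alpha,\beta,L)$, may use randomness, evaluates $(V,\nabla V)$ at no more than $Q$ adaptively chosen points, and returns a product measure $\hat q\in\cP_2(\R^m)$. With infima over all such algorithms,
\[
\fR(Q)^2=\inf\sup_{V\in\cV}\E\inf_{q^\star\in\cM_V}\cW^2(\hat q,q^\star),
\qquad
\fG(Q)=\inf\sup_{V\in\cV}\E\gap_V(\hat q).
\]
\end{definition}

Set $t_1=\sqrt{K-1}/K$ and $t_2=1/\sqrt{K-1}$, so that $t_1<t_2$. Define $w\in C^1(\R)$ by $w(0)=0$ and
\[
w'(t)=\begin{cases}-K|t|,&t\le t_1,\\ K(t-2t_1),&t_1\le t\le t_2,\\ t-1/t,&t\ge t_2.\end{cases}
\]
For $t>0$ this is equivalent to
\begin{equation}
\label{eq:envelope}
w'(t)=\max\Bigl\{-Kt,\ \sup_{d\ge t}\bigl[d-1/d-K(d-t)\bigr]\Bigr\},
\end{equation}
because the supremum is attained at $d=\max\{t,t_2\}$.

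The profile $w$ is itself admissible, and its minimum produces the constants \eqref{eq:constants}.

\begin{lemma}
\label{lem:profile}
The derivative $w'$ is $K$-Lipschitz, and $(w'(t)-w'(s))(t-s)\ge(t-s)^2-1$ for all $s,t$. Moreover, $w(r_K)=-g_K$, and there is $c_K>0$ such that
\begin{equation}
\label{eq:growth}
w(t)+g_K\ge c_K(t-r_K)^2,\qquad t\in\R .
\end{equation}
\end{lemma}

\begin{proof}
The Lipschitz bound holds because $1+t^{-2}\le K$ for $t\ge t_2$. Let $s<t$ and $d=t-s$. We must show $w'(t)-w'(s)\ge d-1/d$. If $t\le0$, the left side is $Kd$. If $s\le0<t$, use this $d$ in \eqref{eq:envelope}. If $s>0$, use $w'(s)\le s$ and $w'(t)\ge t-1/t\ge t-1/d$.

The zeros of $w'$ are $0$ and $r_K$, and its sign changes only at $r_K$. Also $w''\ge1$ almost everywhere on $(-\infty,0)\cup(t_1,\infty)$, a set which contains $r_K$. Thus $(w(t)-w(r_K))/(t-r_K)^2$ is bounded below by a positive constant.

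If $K\le2$, then $r_K=2t_1\le t_2$ and $-w(r_K)=Kt_1^2=1-1/K$. If $K\ge2$, then
\[
\begin{aligned}
-w(1)&=Kt_1^2-\frac K2(2t_1-t_2)^2+\int_{t_2}^1\Bigl(\frac1t-t\Bigr)\dd t\\
&=\frac{K-1}K-\frac{(K-2)^2}{2K(K-1)}+\frac{\log(K-1)}2-\frac{K-2}{2(K-1)}=g_K .\qedhere
\end{aligned}
\]
\end{proof}

No potential in the class descends faster than $w$.

\begin{lemma}
\label{lem:sharp}
Let $V\in\cV$ and $\alpha_0=\min\{\alpha,L/2\}$. For all $x,y\in\R^m$,
\begin{align}
V(y)&\ge V(x)+\ip{\nabla V(x)}{y-x}-g_K\beta,\label{eq:bregman}\\
\ip{\nabla V(x)-\nabla V(y)}{x-y}&\ge\alpha_0\bigl(\norm{x-y}^2-r_K^2R^2\bigr).\label{eq:monotone}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:scaling} assume $\alpha=\beta=1$. For a unit vector $e$ put $\varphi(t)=\ip{\nabla V(x+te)-\nabla V(x)}e$. This function is $K$-Lipschitz, vanishes at $0$, and satisfies $\varphi(d)\ge d-1/d$ for $d>0$. By \eqref{eq:envelope}, $\varphi\ge w'$ on $(0,\infty)$. Integrating and using $w\ge-g_K$ gives \eqref{eq:bregman}.

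For $K\ge2$, \eqref{eq:monotone} is the hypothesis. For $K<2$ it suffices to show $tw'(t)\ge\frac K2(t^2-r_K^2)$. On $[0,t_2]$ this follows from $tw'(t)\ge Kt(t-r_K)$. On $[t_2,\infty)$ the left side is $t^2-1$, which increases faster than the right side.
\end{proof}

\section{Residuals of finite-batch PAVI}
\label{sec:pavi}

PAVI evolves an array $X_n\in\R^{m\times N}$ with product empirical law
$\mu_n=\bigotimes_i\frac1N\sum_j\delta_{X_n^{i,j}}$.
At step $n$ it draws a batch of $B$ independent points from $\mu_n$. For $x\in\R$, let $G_n^i(x)$ be the average of $\partial_iV$ over the batch after the $i$-th coordinate of each point has been replaced by $x$. The update is
\[
X_{n+1}^{i,j}=X_n^{i,j}-hG_n^i(X_n^{i,j})+\sqrt{2h}\,\xi_n^{i,j},
\]
with independent standard Gaussians $\xi_n^{i,j}$. One step costs $mNB$ queries. We take $X_0=0$.

The law $\mu_n$ is atomic, so its gap is infinite. We therefore also consider
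\[
\hat q_{n+1}=\bigotimes_{i=1}^m\frac1N\sum_{j=1}^N
\cN\bigl(X_n^{i,j}-hG_n^i(X_n^{i,j}),\,2h\bigr).
\]
If $\mathcal G_n$ is generated by $X_n$ and the batch at step $n$, then $\hat q_{n+1}=\E[\mu_{n+1}\mid\mathcal G_n]$.

Fix $q^\star\in\cM_V$, and write $b^\star(y)=(f_i'(y_i))_i$ and $G_n(x)=(G_n^i(x_i))_i$. Given $\mathcal G_n$, draw $(X,Y)$ from the product of the monotone couplings between the marginals of $\mu_n$ and $q^\star$. This coupling is optimal for $\cW$. With an independent $\xi\sim\cN(0,I_m)$, the vector
\[
X^+=X-hG_n(X)+\sqrt{2h}\,\xi
\]
has conditional law $\hat q_{n+1}$. Given $X_n$, the pairs $(X_i,Y_i)$ are independent of each other and of the batch. Therefore, for $\zeta\in\{X,Y\}$,
\begin{equation}
\label{eq:projection}
\E\ip{G_n(X)}\zeta=\E\ip{\nabla V(X)}\zeta,\qquad
\E\ip{b^\star(Y)}\zeta=\E\ip{\nabla V(Y)}\zeta .
\end{equation}
Jensen's inequality and $\nabla V(0)=0$ also give $\E\norm{G_n(X)}^2\le L^2\E\norm X^2$ and $\E\norm{b^\star(Y)}^2\le L^2D^2$.

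We first control the moments and the distance between the two outputs.

\begin{lemma}
\label{lem:resampling}
If $h\le\alpha/L^2$, then for all $n\ge1$,
\[
\E\int\norm x^2\dd\mu_n=\E\int\norm x^2\dd\hat q_n\le2D^2,
\qquad
\E\cW^2(\mu_n,\hat q_n)\le CD^2N^{-1/4}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:projection} and \eqref{eq:class},
\[
\E\norm{X^+}^2\le(1-2\alpha h+L^2h^2)\E\norm X^2+2h(\beta+m)
\le(1-\alpha h)\E\norm X^2+2\alpha hD^2 .
\]
The first claim follows by induction.

For the second, fix a row and condition on $\mathcal G_{n-1}$. Let $F$ and $F_N$ be the distribution functions of the corresponding marginals of $\hat q_n$ and $\mu_n$, and let $s^2$ be the second moment of $F$. Put $v=F(1-F)$, so $v(x)\le\min\{1,s^2/x^2\}$. The variable $F_N(x)$ is an average of $N$ independent Bernoulli variables and has mean $F(x)$. Hence
\[
\E|F_N-F|\le\min\{\sqrt{v/N},2v\}\le2N^{-3/8}v^{5/8}.
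\]
Integration in $x$ gives $\E\mathcal W_1\le CsN^{-3/8}$ for the two marginals. Both arise from the empirical measure of the Gaussian centers by displacements of law $\cN(0,2h)$, so $\E\mathcal W_4^4\le Ch^2$. The monotone coupling is optimal for all three exponents. H\"older's inequality then yields
\[
\E\cW^2\le(\E\mathcal W_1)^{2/3}(\E\mathcal W_4^4)^{1/3}\le C(s^2+h)N^{-1/4}.
\]
Sum over the rows, take expectations, and use $mh\le D^2$.
\end{proof}

The two inequalities of Lemma~\ref{lem:sharp} now pass to PAVI with no loss in their constants.

\begin{proposition}
\label{prop:pavi}
Let $V\in\cV$, $h\le\alpha/L^2$, and $N,B,T\ge1$. Let $J$ be an independent uniform element of $\{1,\dots,T\}$, and set
\[
\mathcal E=\frac1{\alpha hT}+K\sqrt{Lh}+\frac{N^{-1/8}}{\alpha h}.
\]
Then, for every $q^\star\in\cM_V$ and for both $\nu=\mu_T$ and $\nu=\hat q_J$,
\[
\E\cW^2(\nu,q^\star)\le r_K^2R^2+CD^2\mathcal E,
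\qquad
\E\gap_V(\hat q_J)\le g_K\beta+C(\beta+m)\mathcal E .
\]
\end{proposition}

\begin{proof}
Put $a_n=\E\cW^2(\mu_n,q^\star)$ and $\hat a_n=\E\cW^2(\hat q_n,q^\star)$. By \eqref{eq:star-moment} and Lemma~\ref{lem:resampling}, both are at most $6D^2$, and
\begin{equation}
\label{eq:a-hat}
|a_n-\hat a_n|\le CD^2N^{-1/8}.
\end{equation}

Run $\dd Y_s=-b^\star(Y_s)\dd s+\sqrt2\dd\mathsf B_s$ from $Y_0=Y$, where $\mathsf B$ is a fresh Brownian motion with $\mathsf B_h=\sqrt h\,\xi$. Given $\mathcal G_n$, this diffusion is stationary with law $q^\star$. Since $b^\star$ is $L$-Lipschitz, $Lh\le1$ and $m\le LD^2$,
\[
\bigl\|Y_h-Y+hb^\star(Y)-\sqrt{2h}\,\xi\bigr\|_{L^2}
\le Lh\bigl(hLD+\sqrt{2hm}\bigr)\le C(Lh)^{3/2}D .
\]
By \eqref{eq:projection} and \eqref{eq:monotone},
\[
\E\norm{X-hG_n(X)-Y+hb^\star(Y)}^2\le a_n-2\alpha_0h(a_n-r_K^2R^2)+6h^2L^2D^2 .
\]
Using $\hat a_{n+1}\le\E\norm{X^+-Y_h}^2$ and \eqref{eq:a-hat}, we obtain
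\[
a_{n+1}-r_K^2R^2\le(1-2\alpha_0h)(a_n-r_K^2R^2)+CD^2\bigl((Lh)^{3/2}+N^{-1/8}\bigr).
\]
As $\alpha h\le2\alpha_0h\le1$, iteration gives
\[
a_n\le r_K^2R^2+CD^2\Bigl(e^{-\alpha hn}+K\sqrt{Lh}+\frac{N^{-1/8}}{\alpha h}\Bigr).
\]
Take $n=T$, or average over $n$ and use \eqref{eq:a-hat}, to get the distance bounds.

For the gap, put $v_n=\E\int V\dd\mu_n$, which equals $\E\int V\dd\hat q_n$ for $n\ge1$. Apply \eqref{eq:heat} to the conditional law of $X-hG_n(X)$, and then use \eqref{eq:projection} and \eqref{eq:bregman}:
\[
\begin{aligned}
\hat a_{n+1}+2h\,\E\bigl[\cH(\hat q_{n+1})-\cH(q^\star)\bigr]
&\le\E\norm{X-hG_n(X)-Y}^2\\
&\le a_n-2h\Bigl(v_n-\int V\dd q^\star-g_K\beta\Bigr)+2h^2L^2D^2 .
\end{aligned}
\]
With \eqref{eq:a-hat}, this becomes
\[
\E\gap_V(\hat q_{n+1})\le g_K\beta+\frac{a_n-a_{n+1}}{2h}+v_{n+1}-v_n+hL^2D^2+\frac{CD^2N^{-1/8}}h .
\]
Average over $0\le n<T$. The sums telescope, $a_0\le D^2$, and $v_T-v_0\le LD^2\le D^2/h$. Since $\alpha D^2=\beta+m$, the claim follows.
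\end{proof}

\begin{remark}
The dependence of $\mathcal E$ on $N$ and $h$ is worse than in \cite[Corollary~7.3]{NV}. For our purpose it is enough that $\mathcal E$ can be made small at polynomial cost.
\end{remark}

\section{Hidden directions and the extremal family}
\label{sec:hidden}

From now on $m\ge2$, and $u$ ranges over the unit sphere with its uniform law. Our hard potentials look Gaussian at any fixed point, for most $u$.

\begin{definition}
Let $V_0(x)=\frac\lambda2\norm x^2$ with $\alpha\le\lambda\le L$, and let $\gamma=\cN(0,\lambda^{-1}I_m)$. Consider potentials $V_u\in\cV$ with $V_u(0)=0$, given by one function of $\norm x$ and $\ip ux$. They form a \emph{hidden family with exposure $\varpi$} if, for each $x$, the set of $u$ for which $V_u=V_0$ near $x$ has probability at least $1-\varpi$.
\end{definition}

For such a family, $\cF_{V_u}$ differs by a constant from
\[
\cJ_u(q)=\KL(q\|\gamma)+\int(V_u-V_0)\dd q .
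\]
Any information on the minimizers of $\cJ_u$ gives a query lower bound.

\begin{lemma}
\label{lem:hiding}
Consider a hidden family with exposure $\varpi>0$, where $(Q+4K)\varpi\le1$. Let $G,\rho\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $\cJ_u(q^\star)\le-G$ for all $u$ and $q^\star\in\cM_{V_u}$, then $\fG(Q)\ge(1-Q\varpi)G-4Km\varpi$.
\item If $\int\ip ux\dd q^\star\ge\rho$ for all $u$ and $q^\star\in\cM_{V_u}$, then $\fR(Q)\ge(1-2Q\varpi)\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to bound the error averaged over $u$ for each value of the algorithm's random seed. Fix the seed, run the algorithm on $V_0$, and call the output $q_0$. Let $\mathcal A$ be the set of $u$ such that $V_u=V_0$ near every point queried in this run. It has probability at least $1-Q\varpi>0$. For $u\in\mathcal A$, the run on $V_u$ is identical and also returns $q_0$.

(a) Put $H_0=\KL(q_0\|\gamma)$. If $H_0=\infty$, the gap is infinite on $\mathcal A$. Otherwise \eqref{eq:DV} with the function $\lambda\norm x^2/4$ gives $\int\norm x^2\dd q_0\le4(H_0+m)/\alpha$. Since $|V_u-V_0|\le L\norm x^2$, Fubini's theorem yields
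\[
\E_u\int|V_u-V_0|\dd q_0\le4K\varpi(H_0+m).
\]
The gap is nonnegative, and on $\mathcal A$ it is at least $\cJ_u(q_0)+G$. Its average is therefore at least
\[
(1-Q\varpi)(H_0+G)-4K\varpi(H_0+m)\ge(1-Q\varpi)G-4Km\varpi .
\]

(b) If $\bar x$ is the mean of $q_0$, then $\cW(q_0,q^\star)\ge\rho-\ip u{\bar x}$ for all $q^\star\in\cM_{V_u}$. Integrate over $\mathcal A\cap(-\mathcal A)$. This set has probability at least $1-2Q\varpi$, and the linear term integrates to zero by symmetry. The root-mean-square distance is at least the mean distance.
\end{proof}

For fixed $K$, the profile $w$ can be hidden with an arbitrarily small loss.

\begin{proposition}
\label{prop:extremal}
For $K>1$ and $\eps>0$ there are $c_1,\beta_1>0$, depending only on $K$ and $\eps$, with the following property. If $\beta\ge\beta_1$, there is a hidden family with exposure $\exp(-c_1\min\{m,\beta\})$ such that every $q^\star\in\cM_{V_u}$ satisfies
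\[
\cJ_u(q^\star)\le-(g_K-\eps)\beta,\qquad
\int\ip ux\dd q^\star\ge(r_K-\eps)R .
\]
\end{proposition}

\begin{proof}
Put $\eps'=\min\{\eps,g_K/4,c_K\eps^2/2\}$. We choose $\eta\in(0,\frac12)$ small, then $M\ge1$ large, and then $\beta_1$ large. Set $\zeta=\eta(K-1)/4$ and $K_\eta=K-2\zeta$.

The function $\phi_0(t)=w(t)-Kt^2/2$ vanishes for $t\le0$ and satisfies $-2K\le\phi_0''\le0$. Let $\phi_1\in C^1(\R)$ agree with $\phi_0$ on $(-\infty,r_K]$, with
\[
\phi_1'(t)=\min\{0,\phi_0'(r_K)+\zeta(t-r_K)\},\qquad t\ge r_K .
\]
Then $\phi_1$ is bounded and nonincreasing, and $\phi_0''\le\phi_1''\le\zeta$. Let $\phi$ be $1-\eta$ times the convolution of $\phi_1$ with a smooth probability density supported in $[\eta,2\eta]$. The functions $\phi,\phi'$ are bounded, $\phi=0$ on $(-\infty,\eta]$, and
\[
(1-\eta)\phi_0\le\phi\le0,\qquad -2(1-\eta)K\le\phi''\le\zeta .
\]
By Lemma~\ref{lem:profile} and $\phi_1''\ge\phi_0''$,
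\begin{equation}
\label{eq:phi-defect}
(\phi'(t)-\phi'(s))(t-s)\ge-(1-\eta)\bigl[(K-1)(t-s)^2+1\bigr].
\end{equation}
As $\eta\to0$ we have $\phi(r_K)\to\phi_0(r_K)$. Fix $\eta$ so that $K_\eta r_K^2/2+\phi(r_K)\le-g_K+\eps'/2$.

Let $S=M\sqrt{1+m/\beta}$. Take a smooth radial $\chi:\R^m\to[0,1]$ that equals $1$ for $\norm z\le S$, vanishes for $\norm z\ge2S$, and satisfies $\norm{\nabla\chi}+\norm{\nabla^2\chi}_{\mathrm{op}}\le C/S$. Define $V_u$ through \eqref{eq:scaling} from
\[
W_u(z)=\frac{K_\eta}2\norm z^2+\chi(z)\phi(\ip uz).
\]
Write $t=\ip uz$ and $t'=\ip u{z'}$. For $M$ large in terms of $K$ and $\eta$, the terms involving derivatives or increments of $\chi$ are small:
\[
\begin{gathered}
\bigl\|\nabla^2W_u(z)-K_\eta I_m-\chi(z)\phi''(t)uu^{\mathsf T}\bigr\|_{\mathrm{op}}\le\zeta,\\
\bigl\|\nabla W_u(z)-\nabla W_u(z')-K_\eta(z-z')-\chi(z)(\phi'(t)-\phi'(t'))u\bigr\|\le\zeta\norm{z-z'} .
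\end{gathered}
\]
The first bound places the spectrum of $\nabla^2W_u$ in $[-K+2\eta K-3\zeta,K]\subset[-K,K]$. The second, with \eqref{eq:phi-defect}, gives
\[
\ip{\nabla W_u(z)-\nabla W_u(z')}{z-z'}\ge(1+\zeta)\norm{z-z'}^2-1 .
\]
Thus $V_u\in\cV$, with reference curvature $\lambda=\alpha K_\eta$. The perturbation vanishes near $z$ unless $t\ge\eta$ and $\norm z\le2S$. By \eqref{eq:cap}, this has probability at most
\[
\exp\Bigl(-\frac{m\eta^2}{8S^2}\Bigr)\le\exp\Bigl(-\frac{\eta^2\min\{m,\beta\}}{16M^2}\Bigr).
\]

To bound the minimum, let $Z=r_Ku+(\beta K_\eta)^{-1/2}\xi$ with $\xi\sim\cN(0,I_m)$. The law $q$ of $RZ$ is a translate of $\gamma$, hence a product measure. Since $\E\norm Z^2\le1+m/\beta$, we have $\mathbb P(\norm Z>S)\le M^{-2}$. Therefore
\[
\frac{\cJ_u(q^\star)}\beta\le\frac{\cJ_u(q)}\beta
\le\frac{K_\eta r_K^2}2+\phi(r_K)+\frac{\norm{\phi'}_\infty}{\sqrt\beta}+\frac{\norm\phi_\infty}{M^2}
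\le-g_K+\eps'
\]
for large $M$ and $\beta_1$.

To locate $q^\star$, put $\tau=\ip ux/R$. Under $\gamma$ this variable is $\cN(0,1/(\beta K_\eta))$, and $(1-\eta)K/K_\eta\le1-\eta/2$. Apply \eqref{eq:DV} to $(1-\eta)\beta K\tau^2/2$ and use $\chi\phi\ge(1-\eta)\phi_0$. This gives
\[
\frac{\cJ_u(q^\star)}\beta\ge(1-\eta)\int w(\tau)\dd q^\star-\frac{\log(2/\eta)}{2\beta}.
\]
For large $\beta_1$ it follows that $(1-\eta)\int w(\tau)\dd q^\star\le-g_K+2\eps'<0$, and so $\int w(\tau)\dd q^\star\le-g_K+2\eps'$. By \eqref{eq:growth}, $\int(\tau-r_K)^2\dd q^\star\le2\eps'/c_K\le\eps^2$, which proves the second claim.
\end{proof}

\section{An ill-conditioned hard family}
\label{sec:ill}

The constant $c_1$ above deteriorates as $K$ grows. We now give up an additive $O(\beta)$ in the gap to obtain an explicit exposure. Fix $\delta\in(0,1]$ and $M\ge3$, and let $\Lambda=1+1/(6\delta)$. For $z=tu+y$ with $y\perp u$, define
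\[
\norm z_*^2=t^2+\Lambda\norm y^2,\qquad s=\frac t\delta,\qquad b=\sqrt{1+\frac{\norm z_*^2}M}.
\]
Introduce the scalar functions
\[
A(\sigma)=\int_0^{\sigma_-}\min\{r,1\}\dd r,\qquad
\omega(\tau)=-\int_0^{(\tau-1)_+}\min\Bigl\{r,\frac1{r+3}\Bigr\}\dd r,
\]
and put
\[
P=s^2-(s-b)_+^2,\qquad \Psi=A(s+b)+\omega(s/b),\qquad
\widetilde W_u=2\norm z_*^2+\frac\delta3P+\Bigl(1-\frac3M\Bigr)\Psi .
\]
On $\{|s|\le b\}$ we have $\widetilde W_u=W_0:=2\Lambda\norm z^2$. For $s>b$, the term $P$ removes most of the curvature in the direction $u$, and $\omega$ supplies a logarithmic descent. For $s<-b$, the term $A$ adds a steep wall. The wall preserves the defect inequality for pairs of points on opposite sides of the origin.

We first verify admissibility.

\begin{lemma}
\label{lem:admissible}
There is a universal $C_0$ such that $\nabla\widetilde W_u$ is $C_0\delta^{-2}$-Lipschitz. For all $z,z'$,
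\[
\ip{\nabla\widetilde W_u(z)-\nabla\widetilde W_u(z')}{z-z'}\ge\norm{z-z'}^2-1 .
\]
\end{lemma}

\begin{proof}
Regard $P$ and $\Psi$ as functions of $(s,b)\in\R\times[1,\infty)$. They are $C^1$, and their first derivatives are Lipschitz with a universal constant, because $(1+|\tau|)|\omega'|$ and $(1+\tau^2)|\omega''|$ are bounded. The two summands of $\Psi$ have disjoint supports, and $|\omega'(\tau)|\le1/(\tau+2)$ for $\tau\ge1$. Hence
\begin{equation}
\label{eq:Psi}
-1\le\Psi_s\le0,\qquad |\Psi_b|\le1,\qquad |\Psi_s|(s+b+1)\le1,\qquad
\Psi_s=-1\ \text{ if }s\le-b-1 .
\end{equation}
As functions of $z$, we have $\norm{\nabla s},\norm{\nabla b}\le1/\delta$, $\norm{\nabla^2b}_{\mathrm{op}}\le\Lambda/(Mb)$, and $|P_b|\le2|s|\le2\sqrt M\,b/\delta$. The chain rule gives the Lipschitz bound.

Put $v=z-z'\ne0$ and $n=\norm v_*\ge\norm v$. The function $b$ is strictly convex, and $|\ip{\nabla b}v|\le n/\sqrt M$ everywhere. We estimate the contribution of each term of $\widetilde W_u$ to the inner product. The first contributes $4n^2$.

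Let dots denote derivatives along $v$. The equality $s=b$ holds at no more than two points of the segment from $z'$ to $z$. Where $s<b$ we have $\ddot P\ge0$. Where $s>b$ we have $P=2sb-b^2$, so
\[
\ddot P=4\dot s\dot b-2\dot b^2+2(s-b)\ddot b\ge-6n^2/\delta .
\]
Thus $\delta P/3$ contributes at least $-2n^2$.

For $\Psi$, let $(s,b)$ and $(s',b')$ correspond to $z$ and $z'$, and assume by symmetry that $s\ge s'$. We claim that
\[
\bigl(\Psi_s(s,b)-\Psi_s(s',b')\bigr)(s-s')\ge-1-|b-b'| .
\]
If $s'\le-b'-1$, the left side is nonnegative by \eqref{eq:Psi}. Otherwise $s-s'\le s+b+1+|b-b'|$. The left side is at least $-|\Psi_s(s,b)|(s-s')$, and \eqref{eq:Psi} again gives the claim. Each of the two terms containing $\Psi_b$ is at least $-n/\sqrt M$. So $\Psi$ contributes at least $-1-3n/\sqrt M$.

The total is at least
\[
2n^2-\frac{3n}{\sqrt M}-1+\frac3M\ge n^2-1 .\qedhere
\]
\end{proof}

After smoothing, these functions form a hidden family whose depth is logarithmic in $1/\delta$.

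\begin{proposition}
\label{prop:ill}
Suppose that $\beta\ge m\ge1/\delta$, $M\ge\log(1/\delta)$, and $K\ge C_0\delta^{-2}$. Then there is a hidden family with exposure $2\exp(-m\delta/(64M))$ such that
\[
\cJ_u(q^\star)\le-\beta\bigl(\log(1/\delta)-C_1\bigr),\qquad q^\star\in\cM_{V_u},
\]
where $C_1>0$ is universal.
\end{proposition}

\begin{proof}
Convolve $\widetilde W_u$ with a smooth radial probability density supported in the ball of radius $\delta/8$. This operation adds a constant to $W_0$. Subtract that constant and call the result $W_u$. Both bounds of Lemma~\ref{lem:admissible} are preserved, and Taylor's formula gives $|W_u-\widetilde W_u|\le C$.

Suppose that $t^2\le\delta\norm z^2/(32M)$. Then $t^2\le\delta\norm y^2/(31M)$, so
\[
s^2\le\frac6{31}\,\frac{\Lambda\norm y^2}M\le\frac{b^2}4 .
\]
Hence $b-|s|\ge\frac12$ at $z$. The function $b-|s|$ is $2/\delta$-Lipschitz, so $\widetilde W_u=W_0$ within distance $\delta/4$ of $z$. Consequently $W_u=W_0$ near $z$. This applies in particular to $z=0$. Define $V_u$ by \eqref{eq:scaling}. By \eqref{eq:cap}, we obtain a hidden family with the stated exposure and with $\lambda=4\Lambda\alpha$.

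Let $Z=u+(4\Lambda\beta)^{-1/2}\xi$ with $\xi\sim\cN(0,I_m)$, and let $q$ be the law of $RZ$. This is a product measure, and $\KL(q\|\gamma)=2\Lambda\beta\le\beta\,\E W_0(Z)$. Therefore
\[
\cJ_u(q^\star)\le\cJ_u(q)\le\beta\bigl(\E\widetilde W_u(Z)+C\bigr).
\]
Evaluate $t,s,b$ at $Z$. Since $\beta\ge m$, we have $\E\norm Z_*^2\le5/4$ and $\E b^2\le2$. The variable $s$ is Gaussian with mean $1/\delta$ and variance at most $3/(2\beta\delta)\le3/2$, so $\E s_-^2\le3/2$. From $P\le2|s|b+s_-^2$ we get $\delta\,\E P\le C$.

Next, $A(s+b)\le s_-$, and $\omega(\tau)\le C-\log(1+\tau_+)$ for all $\tau$. As $b\ge1$,
\[
\Psi\le s_-+C+\log b-\log(1+s_+).
\]
The function $\log(1+s_+)$ is $1$-Lipschitz, so $\E\Psi\le C-\log(1/\delta)$. The factor $1-3/M$ raises this bound by at most $3$, because $M\ge\log(1/\delta)$.
\end{proof}

\section{Langevin search over boxes}
\label{sec:boxes}

The defect condition implies an approximate convexity inequality that does not involve $L$. Let $H(t)=-t\log t-(1-t)\log(1-t)$.

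\begin{lemma}
\label{lem:entropy-convex}
Suppose that $f\in C^1(\R^d)$ and $\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge-\beta$ for all $x,y$. Then
\[
f((1-t)x+ty)\le(1-t)f(x)+tf(y)+\beta H(t),\qquad 0<t<1 .
\]
\end{lemma}

\begin{proof}
With $\varphi(t)=f((1-t)x+ty)$,
\[
\varphi(t)-(1-t)\varphi(0)-t\varphi(1)
=\int_0^t\!\!\int_t^1\bigl(\varphi'(a)-\varphi'(c)\bigr)\dd c\dd a
\le\int_0^t\!\!\int_t^1\frac{\beta\dd c\dd a}{c-a}=\beta H(t).\qedhere
\]
\end{proof}

Let $U$ be uniform on $[-\sqrt3,\sqrt3]^m$. For $\theta=(c,\sigma)\in\R^{2m}$ put $x_\theta=(c_i+\sigma_iU_i)_i$. Let $\ell(r)=-\log(2\sqrt3\,r)$ for $r\ge L^{-1/2}$, continued by its tangent line for smaller $r$. Define
\begin{equation}
\label{eq:f}
f(\theta)=\E V(x_\theta)+\sum_{i=1}^m\ell(\sigma_i).
\end{equation}
Finally, let $q_\theta$ be the law of $x_{(c,\tilde\sigma)}$, where $\tilde\sigma_i=\max\{|\sigma_i|,L^{-1/2}\}$. It is the uniform measure on a box.

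Location-scale objectives are known to inherit the curvature bounds of $V$ \cite{Domke}. The main point of the next lemma is that the loss in \eqref{eq:box-gap} does not depend on $K$.

\begin{lemma}
\label{lem:boxes}
For $V\in\cV$, the gradient of \eqref{eq:f} is $2L$-Lipschitz and satisfies the second inequality in \eqref{eq:class}. Moreover, $\ip{\nabla f(\theta)}\theta\ge\alpha\norm\theta^2-\beta-m$, and
\begin{equation}
\label{eq:box-gap}
\gap_V(q_\theta)\le f(\theta)-\min f+C(\beta+m).
\end{equation}
\end{lemma}

\begin{proof}
The map $\theta\mapsto x_\theta$ is a linear isometry into $L^2$. The function $\ell$ is convex and decreasing, $\ell'$ is $L$-Lipschitz, and $r\ell'(r)\ge-1$. These facts give the assertions on $\nabla f$, and show that $f$ attains its minimum.

The function $\E V(x_\theta)$ is even in each $\sigma_i$, and its derivative in $\sigma_i$ is at most $L|\sigma_i|$ in absolute value. Replacing $\sigma_i$ by $\tilde\sigma_i$ therefore raises it by at most $1/2$, and does not raise $\ell(\sigma_i)$. Hence $\cF_V(q_\theta)\le f(\theta)+m/2$.

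It remains to show $\min f\le\cF_V(q^\star)+C(\beta+m)$. Draw $Y,Y'$ independently from $q^\star$, and consider the box with opposite corners $Y$ and $Y'$. Its parameter $\theta$ has $c=(Y+Y')/2$ and $2\sqrt3\,\sigma_i=|Y_i-Y_i'|$. Given the box, let $Z$ be a uniform point in it and $Z_0$ an independent uniform vertex. The midpoint $(Z+Z_0)/2$ is again uniform in the box. Lemma~\ref{lem:entropy-convex} gives
\[
\E V(Z)\le\tfrac12\E V(Z)+\tfrac12\E V(Z_0)+\beta\log2 .
\]
Because $q^\star$ is a product measure, the unconditional law of $Z_0$ is $q^\star$. Thus $\E V(Z)\le\int V\dd q^\star+2\beta\log2$. Also $\ell(\sigma_i)\le-\log|Y_i-Y_i'|$, so \eqref{eq:HLS} gives $\sum_i\E\ell(\sigma_i)\le\cH(q^\star)+Cm$. Adding these estimates bounds $\E f(\theta)$, and hence $\min f$.
\end{proof}

For probability measures $\mu\ll\pi$, let $I(\mu\|\pi)=4\int\norm{\nabla\sqrt{\mathrm d\mu/\mathrm d\pi}}^2\dd\pi$ be the relative Fisher information. The next lemma shows that small Fisher information forces small values of $f$. It requires no bound on the spectral gap of $\pi$.

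\begin{lemma}
\label{lem:fisher}
Let $f$ be as in Lemma~\ref{lem:entropy-convex}, with a minimizer $\theta^\circ$, and suppose that $\pi\propto e^{-df/\beta}$ is a probability density. For $1\le k\le d/2$ put
\[
E(\theta)=\Bigl(\frac{f(\theta)-f(\theta^\circ)}\beta-\log\frac dk-3\Bigr)_+ .
\]
If $E\le\bar E$ on the ball $\Omega$ of radius $\rho$ about $\theta^\circ$, then every probability measure $\mu$ with $I(\mu\|\pi)<\infty$ satisfies
\[
\int_\Omega E\dd\mu\le1+\bar E\rho^2e^kI(\mu\|\pi).
\]
\end{lemma}

\begin{proof}
Put $t=k/d\le\frac12$ and $S_a\theta=\theta+a(\theta^\circ-\theta)$ for $0<a\le t$. Suppose that $E(\theta)>0$. Lemma~\ref{lem:entropy-convex} and $H(a)\le a\log(1/a)+a$ give
\[
\frac{f(S_a\theta)-f(\theta)}\beta\le a\log\frac ta-2a-aE(\theta).
\]
Since $e^{-2a}\le1-a$, it follows that
\begin{equation}
\label{eq:density}
\pi(\theta)\le e^{da\log(t/a)-daE(\theta)}\,(1-a)^d\,\pi(S_a\theta).
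\end{equation}
The factor $(1-a)^d$ is the Jacobian of $S_a$. The exponential factor is at most $e^k$, and it equals $e^{-kE(\theta)}$ when $a=t$.

Let $\varphi=\sqrt{\mathrm d\mu/\mathrm d\pi}$. For almost every $\theta\in\Omega$,
\[
\varphi(\theta)^2\le2\varphi(S_t\theta)^2+2t\rho^2\int_0^t\norm{\nabla\varphi(S_a\theta)}^2\dd a .
\]
Multiply by $E(\theta)\pi(\theta)$, integrate over $\Omega\cap\{E>0\}$, apply \eqref{eq:density}, and change variables. The first term contributes at most $2\sup_{x\ge0}xe^{-kx}\le1$. The second contributes at most $\frac12t^2\rho^2\bar Ee^kI(\mu\|\pi)$.
\end{proof}

Combining the last two lemmas gives an algorithm whose residual is independent of $K$.

\begin{proposition}
\label{prop:search}
Suppose that $\beta\ge m$ and $1\le k\le m$. There is an algorithm with at most $CK^{25}m^8e^{3k}$ queries whose output satisfies
\[
\E\gap_V(\hat q)\le\beta\log(m/k)+C\beta,\qquad V\in\cV .
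\]
\end{proposition}

\begin{proof}
Let $f$ be \eqref{eq:f}, with a minimizer $\theta^\circ$ and minimum $f^\circ$. Put $d=2m$, $\vartheta=\beta/d$, and $\pi\propto e^{-f/\vartheta}$. Lemma~\ref{lem:boxes} gives $\norm{\theta^\circ}^2\le2R^2$ and
\begin{equation}
\label{eq:f-growth}
\tfrac38\alpha\norm{\theta-\theta^\circ}^2-\beta\log2\le f(\theta)-f^\circ\le L\norm{\theta-\theta^\circ}^2 .
\end{equation}
For the lower bound, the derivative of $a\mapsto f(\theta^\circ+a(\theta-\theta^\circ))$ is at least $\alpha a\norm{\theta-\theta^\circ}^2-\beta/a$, and we integrate over $[\frac12,1]$.

Consider first the exact diffusion
\[
\dd\Theta_s=-\nabla f(\Theta_s)\dd s+\sqrt{2\vartheta}\dd\mathsf B_s,
\qquad\Theta_0\sim\cN(0,\vartheta I_d/\alpha),
\]
and denote the law of $\Theta_s$ by $\nu_s$. It\^o's formula gives $\frac{\mathrm d}{\mathrm ds}\E\norm{\Theta_s}^2\le-2\alpha\E\norm{\Theta_s}^2+6\beta$. Thus $\E\norm{\Theta_s}^2\le3R^2$ for all $s$. Using the two sides of \eqref{eq:f-growth} for the energy and the normalizing constant,
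\[
\KL(\nu_0\|\pi)\le3Kd+d\log2+\frac d2\log\frac4{3e}\le4Kd .
\]
Let $\tau=K^4d^2e^k/\alpha$, and let $\mathsf s$ be an independent uniform time in $[0,\tau]$. By \eqref{eq:dissipation},
\[
\E I(\nu_{\mathsf s}\|\pi)\le\frac{4Kd}{\vartheta\tau}=\frac4{K^3R^2e^k}.
\]

Put $[\theta]=\theta$ if $\norm\theta\le\sqrt KR$, and $[\theta]=0$ otherwise. For $\Theta_{\mathsf s}$ the second case has probability at most $3/K$, and $f(0)-f^\circ\le2K\beta$. In both cases $[\theta]$ lies within $\rho=3\sqrt KR$ of $\theta^\circ$. On that ball, $0\le f-f^\circ\le9K^2\beta$. Lemma~\ref{lem:fisher} with $\bar E=9K^2$ therefore gives
\begin{equation}
\label{eq:exact-search}
\E f([\Theta_{\mathsf s}])-f^\circ\le\beta\log(d/k)+C\beta .
\end{equation}

The algorithm simulates a discretization $\widehat\Theta$ with the same initial law. On $[nh,(n+1)h)$ its drift is frozen at $-\nabla f(\widehat\Theta_{nh})$, with the expectation over $U$ replaced by an average over $B$ fresh samples. This costs $B$ queries. At a point $\theta$, the mean-square sampling error is at most $4L^2\norm\theta^2/B$. If $Lh\le1$, then for $s\in[nh,(n+1)h]$,
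\[
\E\norm{\Theta_s-\Theta_{nh}}^2\le C(h^2L^2R^2+h\beta)\le CLhR^2 .
\]
Apply \eqref{eq:girsanov} conditionally on the samples, and average using convexity of relative entropy. The path laws on $[0,\tau]$ satisfy
\[
\KL\bigl(\operatorname{Law}\Theta\,\|\operatorname{Law}\widehat\Theta\bigr)
\le\frac{C\tau L^2R^2}\vartheta\Bigl(Lh+\frac1B\Bigr)=CK^6d^3e^k\Bigl(Lh+\frac1B\Bigr).
\]
Choose $B=1/(Lh)=\lceil K^{10}d^3e^k\rceil$. By Pinsker's inequality, the two laws are within $CK^{-2}$ in total variation. Since $0\le f([\,\cdot\,])-f^\circ\le9K^2\beta$, estimate \eqref{eq:exact-search} also holds for $\widehat\Theta$.

Return $q_\theta$ with $\theta=[\widehat\Theta_{\mathsf s}]$. The gap bound follows from \eqref{eq:box-gap}, and the number of queries is at most $B\lceil\tau/h\rceil\le CK^{25}m^8e^{3k}$.
\end{proof}

\section{Main minimax bounds}
\label{sec:main}

For fixed $K$, the residuals of PAVI and of the extremal family coincide.

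\begin{theorem}
\label{thm:exact}
Let $K>1$ and $\eps\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item If $Q\ge Cm\bigl(K(1+m/\beta)/\eps\bigr)^{27}$, then
\[
\fR(Q)^2\le(r_K^2+\eps)\frac\beta\alpha,\qquad \fG(Q)\le(g_K+\eps)\beta .
\]
Both bounds are achieved by PAVI with $B=1$ and output $\hat q_J$.
\item There is $c=c(K,\eps)>0$ such that, if $2\le m\le Q\le\exp(c\min\{m,\beta\})$, then
\[
\fR(Q)^2\ge(r_K^2-\eps)\frac\beta\alpha,\qquad \fG(Q)\ge(g_K-\eps)\beta .
\]
\end{enumerate}
In particular, \eqref{eq:intro-exact} holds for fixed $K$ as $m\to\infty$ with $Q\ge m^{28}$ and $\log Q=o(\min\{m,\beta\})$.
\end{theorem}

\begin{proof}
(a) Let $\eta\le1$ be a small universal multiple of $\eps\beta/(\beta+m)$. In Proposition~\ref{prop:pavi} take
\[
Lh=(\eta/K)^2,\qquad T=\lceil(K/\eta)^3\rceil,\qquad N=T^8 .
\]
Then $h\le\alpha/L^2$ and $\mathcal E\le3\eta$. The cost is at most $mNT=mT^9$.

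(b) Apply Proposition~\ref{prop:extremal} with $\min\{\eps,r_K,g_K\}/4$ in place of $\eps$, and let $c\le c_1/2$. The hypothesis forces $\min\{m,\beta\}\ge(\log2)/c$, so $\beta\ge\max\{\beta_1,1\}$ for small $c$. Moreover,
\[
m\varpi\le Q\varpi\le2^{-c_1/(2c)},
\]
which tends to zero with $c$. Lemma~\ref{lem:hiding} gives both bounds.

In the limiting regime $\beta\to\infty$, so $1+m/\beta=o(m)$. Both hypotheses then hold eventually, for every $\eps$.
\end{proof}

\begin{remark}
The class $\cV$ grows with $L$. Hence the distance bound in part~(b) holds for all $K\ge2$ with the single constant $c(2,\eps)$. All our lower bounds also remain valid if a query returns the germ of $V$ at the chosen point, since the proof of Lemma~\ref{lem:hiding} is unchanged.
\end{remark}

When $K$ is allowed to grow, the conditioning and the dimension compete.

\begin{theorem}
\label{thm:law}
There is a universal $C$ with the following property. Suppose that $\beta\ge m\ge2$, $K>1$, and $(mK)^C\le Q\le e^m$. With $m_Q=m/\log Q$,
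\[
\beta\log\min\Bigl\{\sqrt K,\frac{m_Q}{\log(em_Q)}\Bigr\}-C\beta
\le\fG(Q)\le
\beta\log\min\bigl\{\sqrt K,m_Q\bigr\}+C\beta .
\]
In particular, let $K=m^a$ and $Q=\lceil m^{a'}\rceil$, with fixed $a>0$ and $a'\ge C(1+a)$. As $m\to\infty$ with $\beta\ge m$,
\[
\fG(Q)=\bigl(\min\{a/2,1\}+o(1)\bigr)\,\beta\log m .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:exact}(a) with $\eps=1$ gives $\fG(Q)\le\beta\log\sqrt K+2\beta$. For large $C$, the choice $k=\frac16\log Q$ lies in $[1,m]$, and the cost in Proposition~\ref{prop:search} is at most $Q$. This gives $\fG(Q)\le\beta\log m_Q+C\beta$.

For the lower bound, put
\[
M=3+\log m_Q,\qquad
\frac1\delta=c_0\min\Bigl\{\sqrt K,\frac{m_Q}M\Bigr\},\qquad
c_0=\min\Bigl\{C_0^{-1/2},\frac1{320}\Bigr\}.
\]
Since $M\le3\log(em_Q)$, it suffices to prove $\fG(Q)\ge G-2\beta$ for $G=\beta(\log(1/\delta)-C_1)$. This is trivial unless $G>0$, so assume $G>0$. Then $\delta<1$ and $m\delta\ge320M\log Q$. Proposition~\ref{prop:ill} applies, with exposure $\varpi\le2Q^{-5}$. Because $Q\ge mK$ and $G\le\beta\log m$, we have
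\[
(Q+4K)\varpi\le1,\qquad Q\varpi G\le\beta,\qquad 4Km\varpi\le\beta .
\]
Lemma~\ref{lem:hiding}(a) completes the lower bound. For the last assertion, both $\log m_Q$ and $\log(m_Q/\log(em_Q))$ equal $(1+o(1))\log m$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

In the range of Theorem~\ref{thm:exact}, the residual in \cite{NV} is a property of the class \eqref{eq:class}, apart from its numerical factor. A better coupling or a different algorithm of polynomial cost cannot remove it. A smaller residual requires more information about the potential, such as control of the defects met along the trajectory in \cite[Theorem~7.1]{NV}.

The results have three limitations.
\begin{enumerate}[label=(\roman*)]
\item The exact constants are proved for $\beta/\log m\to\infty$, and Theorem~\ref{thm:law} assumes $\beta\ge m$. We make no optimality claim for bounded $\beta$.
\item The two sides of Theorem~\ref{thm:law} agree within $O(\beta)$ when $\sqrt K\le m_Q/\log(em_Q)$. Above that threshold they may differ by a further $\beta\log\log(em_Q)$.
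\item For $K=m^a$ with $a>2$, the search over boxes improves on the guarantee $g_K\beta$. We have not shown that every tuning of PAVI fails to do so.
\end{enumerate}
The last point suggests a question. With few particles, the noise in PAVI acts as a temperature on the empirical law. It would be interesting to know whether this noise alone reaches the residual $\beta\log m$.

\appendix

\section{Auxiliary facts}
\label{app:facts}

We state the standard results quoted above.

If $\mu,\nu\in\cP_2(\R^m)$, $\cH(\nu)<\infty$, and $\mu_h=\mu*\cN(0,2hI_m)$, then by \cite[Lemma~5]{DMM},
\begin{equation}
\label{eq:heat}
\cW^2(\mu_h,\nu)+2h\bigl(\cH(\mu_h)-\cH(\nu)\bigr)\le\cW^2(\mu,\nu).
\end{equation}

For probability measures $q,\gamma$ and measurable $\varphi\ge0$, the Donsker--Varadhan inequality is
\begin{equation}
\label{eq:DV}
\int\varphi\dd q\le\KL(q\|\gamma)+\log\int e^\varphi\dd\gamma .
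\end{equation}

If $u$ is uniform on the unit sphere of $\R^m$, $z\ne0$, and $\tau\ge0$, then by \cite[Lemma~2.2]{Ball},
\begin{equation}
\label{eq:cap}
\mathbb P\bigl(\ip uz\ge\tau\norm z\bigr)\le e^{-m\tau^2/2}.
\end{equation}

If $q\in\cP_2(\R)$ has finite entropy, the logarithmic Hardy--Littlewood--Sobolev inequality \cite{Beckner,CL} gives, with a universal $C$,
\begin{equation}
\label{eq:HLS}
-\iint\log|x-y|\,q(\mathrm dx)\,q(\mathrm dy)\le\cH(q)+C .
\end{equation}

Suppose that $\nabla f$ is Lipschitz and that $\pi\propto e^{-f/\vartheta}$ lies in $\cP_2$. Let $\nu_s$ be the marginal laws of $\dd\Theta_s=-\nabla f(\Theta_s)\dd s+\sqrt{2\vartheta}\dd\mathsf B_s$, with $\nu_0\in\cP_2$. The entropy dissipation inequality \cite[Chapter~11]{AGS} is
\begin{equation}
\label{eq:dissipation}
\vartheta\int_0^\tau I(\nu_s\|\pi)\dd s\le\KL(\nu_0\|\pi).
\end{equation}

Finally, let $\Theta$ and $\widehat\Theta$ have the same initial law, diffusion coefficient $\sqrt{2\vartheta}$, and nonanticipative drifts $F_s$ and $\widehat F_s$ that are Lipschitz and of linear growth in the path. Girsanov's theorem \cite[Chapter~7]{LS} gives, on $[0,\tau]$,
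\begin{equation}
\label{eq:girsanov}
\KL\bigl(\operatorname{Law}\Theta\,\|\operatorname{Law}\widehat\Theta\bigr)
=\frac1{4\vartheta}\,\E\int_0^\tau\norm{F_s(\Theta)-\widehat F_s(\Theta)}^2\dd s .
\end{equation}

\end{document}
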